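# A Short Proof of the Discretization and Localization Theorems for Successive Convex Relaxation Methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $F$ be a set defined by finitely or infinitely many quadratic inequalities inside a known compact convex set. Kojima and Tunçel showed that their SSDP and SSILP Relaxation Methods approximate $F$ even when each iteration multiplies supporting inequalities in only finitely many directions. This paper gives a short, self-contained proof of their two main theorems. Assuming, as they do, that the first direction set contains the signed coordinate vectors, we prove:

- *If $U$ is an open convex set containing $F$ and the second direction set is a sufficiently fine net of the unit sphere, then both methods reach a compact convex set between $F$ and $U$ in finitely many iterations.*
- *If $\epsilon>0$ and the second direction set is a sufficiently fine net of a prescribed spherical cap around the objective direction, then both methods bound the optimal value within $\epsilon$ in finitely many iterations.*

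No cutting planes are constructed. Instead, an infeasible point that survives an iteration is moved along a column of $X-xx^T$, and Pythagoras' theorem shows that an enclosing ball must shrink.

**Key words** Nonconvex Quadratic Optimization, Successive Convex Relaxation, Lift-and-Project, Semidefinite Programming, Discretization, Localization

## 1 Introduction.

We consider the quadratic optimization problem

$$\text{maximize } c^Tx \ \text{ subject to } \ x\in F\equiv\{x\in C_0 : p(x)\le 0\ \ (\forall p\in\mathcal P_F)\}. \tag{1}$$

Here $C_0\subseteq R^n$ is a nonempty compact convex set and $\mathcal P_F$ is any set of quadratic functions. The set $F$ may be empty.

Kojima and Tunçel [3] extended the lift-and-project procedures of Lovász and Schrijver [5] to this problem. Their SSDP (Successive Semidefinite Programming) and SSILP (Successive Semi-Infinite Linear Programming) Relaxation Methods produce compact convex sets $C_k$ with

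(a) $\text{c.hull}(F)\subseteq C_{k+1}\subseteq C_k$ for every $k$,

(b) $\bigcap_k C_k=\text{c.hull}(F)$.

One iteration of those methods involves a continuum of directions. In [4] the same authors replaced the continuum by a $\delta$-net. Given an open convex set $U\supseteq F$, they proved that a fine enough net of the unit sphere yields (a) and

(b)' $\text{c.hull}(F)\subseteq C_k\subseteq U$ for some $k$.

Given $\epsilon>0$, they proved that a fine enough net of a cap around the objective direction yields (a) and

(c)' $\sup\{c^Tx:x\in C_k\}\le\sup\{c^Tx:x\in F\}+\epsilon$ for some $k$.

These are Theorems 3.3 and 3.5 of [4]. Kojima and Takeda [2] bounded the number of iterations of the undiscretized methods, and Tunçel and Xu [7] extended that analysis to the discretized ones.

The proof in [4] uses nine lemmas. It passes to a dual description of the relaxations and builds a trigonometric family of valid quadratic inequalities with a prescribed Hessian. It then moves that family onto the net by solving a perturbed Lyapunov equation, and takes a limit to obtain a cut.

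The purpose of this paper is to prove both theorems in full without any of these steps. We work directly with a feasible point $(x,X)$ of the lifted relaxation. The proof needs three short lemmas, uses no result of the papers cited, and gives formulas for the mesh $\delta$ and the number of iterations. Since these do not depend on the objective direction, the first theorem follows from the second in a few lines.

Several ingredients come from earlier work.

- Examining the point farthest from a distant center is an idea of [4, Sections 5 and 6]. Our choice of constants by compactness corresponds to Lemma 6.2 there.
- Reading points of the previous relaxation off the columns of the lifted matrix goes back to [5]. Lemma 4.1 below is a centered version of this for the product inequalities, which are of the reformulation-linearization type [6]. Reweighting in sum-of-squares rounding [1] is a related idea.
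- No novelty is claimed for measuring progress by the radius of an enclosing ball, which as I recall also underlies [2, 7]. I have not compared the proofs in those two papers with the present one in detail.

The contribution is the primal argument of Section 5, which replaces the construction of cuts.

Section 2 fixes notation, and Section 3 states the methods and the theorems. Section 4 contains the lemmas. Sections 5 and 6 prove the localization and discretization theorems, in that order.

## 2 Notation, Symbols and Conditions.

We write $\mathcal S^n$ for the symmetric $n\times n$ matrices, $\mathcal S^n_+$ for the positive semidefinite ones, and $Q\bullet X$ for the trace inner product. Norms of vectors are Euclidean, and $B(a,\rho)$ is the closed ball with center $a$ and radius $\rho$. A quadratic function is written $p(x)=\gamma_p+2q_p^Tx+x^TQ_px$ with $Q_p\in\mathcal S^n$. Let

$$\begin{aligned}
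\overline D&\equiv\{d\in R^n:\|d\|=1\}, & D_I&\equiv\{\pm e_1,\dots,\pm e_n\},\\
D(c,\kappa)&\equiv\overline D\cap B(c,\kappa)\quad(c\in\overline D,\ \kappa>0), & N(Q)&\equiv\textstyle\sum_{i=1}^n\|Qe_i\|,\\
\alpha(C,d)&\equiv\sup\{d^Tx:x\in C\}, & \alpha(\emptyset,d)&\equiv-\infty .
\end{aligned}$$

A *$\delta$-net* of $D\subseteq\overline D$ is a subset of $\overline D$ that has a point within distance $\delta$ of each point of $D$. Finite $\delta$-nets exist for every $\delta>0$.

As in [4, Section 6], a nonzero objective vector is scaled so that $\|c\|=1$; this only rescales $\epsilon$. Throughout, we fix a point $a\in C_0$ and a number $\eta>0$ that is at least the diameter of $C_0$.

## 3 Main Results.

Both methods take direction sets $D_0,D_1\subseteq\overline D$ with $D_0\supseteq D_I$. If $C_k=\emptyset$ they stop, and we put $C_j=\emptyset$ for $j>k$. Otherwise define the slacks

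$$s_k(x,d)\equiv\alpha(C_k,d)-d^Tx,$$

and let $\mathcal P_k$ consist of the functions $-s_k(\cdot,d_0)$ and $-s_k(\cdot,d_0)s_k(\cdot,d)$ for $d_0\in D_0$ and $d\in D_1$.

**Algorithm 3.1** (SSDP Relaxation Method [4]) For $k=0,1,\dots$, let $C_{k+1}$ be the set of $x\in C_0$ for which some $X\in\mathcal S^n$ satisfies

$$\gamma_p+2q_p^Tx+Q_p\bullet X\le0\quad(\forall p\in\mathcal P_F\cup\mathcal P_k),\qquad \begin{pmatrix}1&x^T\\x&X\end{pmatrix}\in\mathcal S^{1+n}_+ .$$

**Algorithm 3.2** (SSILP Relaxation Method [4]) Proceed as in Algorithm 3.1, but drop the semidefiniteness constraint.

The following statements hold for both algorithms and for every $D_0\supseteq D_I$. They are numbered as in [4]. The constants $\delta$ and $k^*$ may depend on $C_0$ and $\mathcal P_F$, but not on $D_0$ or on the particular net.

**Theorem 3.3** *Let $U$ be an open convex set containing $F$. There are $\delta>0$ and an integer $k^*$ such that, for every $\delta$-net $D_1$ of $\overline D$, the sets $C_k$ are compact and convex, satisfy* (a)*, and $C_{k^*}\subseteq U$.*

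**Corollary 3.4** *If $D_1=\overline D$, then* (a) *and* (b) *hold.*

*Proof:* The set $\overline D$ is a $\delta$-net of itself for every $\delta$. Apply Theorem 3.3 to the open $\epsilon$-neighborhoods of the compact set $\text{c.hull}(F)$, for all $\epsilon>0$. ∎

**Theorem 3.5** *Let $\epsilon>0$ and $\kappa>0$. There are $\delta>0$ and an integer $k^*$ such that, for every $c\in\overline D$ and every $\delta$-net $D_1$ of $D(c,\kappa)$, the sets $C_k$ are compact and convex, satisfy* (a)*, and*

$$\alpha(C_{k^*},c)\le\alpha(F,c)+\epsilon .$$

*In particular, $C_{k^*}=\emptyset$ if $F=\emptyset$.*

**Corollary 3.6** *If $c\in\overline D$, $\kappa>0$ and $D_1=D(c,\kappa)$, then* (a) *holds and $\alpha(C_k,c)\to\alpha(F,c)$.*

*Proof:* Theorem 3.5 applies to this $D_1$ for every $\epsilon>0$. ∎

## 4 Lemmas.

### 4.1 Outline of the Proofs.

Substitute $S=X-xx^T$. The linearization of a quadratic function $p$ becomes $p(x)+Q_p\bullet S$, and the semidefiniteness constraint becomes $S\in\mathcal S^n_+$. Thus, when $C_k\ne\emptyset$, a point $x\in C_0$ lies in $C_{k+1}$ if and only if some $S\in\mathcal S^n$ (positive semidefinite in Algorithm 3.1) satisfies

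$$p(x)+Q_p\bullet S\le0\qquad(\forall p\in\mathcal P_F), \tag{2}$$

$$s_k(x,d_0)\ge0\qquad(\forall d_0\in D_0), \tag{3}$$

$$s_k(x,d_0)\,s_k(x,d)+d_0^TSd\ge0\qquad(\forall d_0\in D_0,\ \forall d\in D_1). \tag{4}$$

We call such a pair $(x,S)$ *$k$-feasible*.

If $x$ is far from $F$, then (2) forces $S$ to have a long column. By Lemma 4.1, we can move from $x$ both ways along that column without violating any supporting inequality of $C_k$ with normal in $D_1$. One of the two moves increases the distance from a given center $z$. Lemma 4.3 ensures that $D_1$ has enough directions to detect this increase, so $C_k$ reaches farther from $z$ than $x$ does.

### 4.2 Basic Properties of the Algorithms.

**Lemma 4.1** *If $(x,S)$ is $k$-feasible, then*

$$|e_i^TSd|\le\eta\,s_k(x,d)\qquad(\forall i=1,\dots,n,\ \forall d\in D_1).$$

*In particular, $s_k(x,d)\ge0$ for every $d\in D_1$.*

*Proof:* Fix $d\in D_1$, and write $s=s_k(x,d)$ and $s_i^\pm=s_k(x,\pm e_i)$. The numbers $s_i^\pm$ are nonnegative by (3). Their sum is the width of $C_k\subseteq C_0$ in the direction $e_i$, so it is at most $\eta$. Taking $d_0=\pm e_i$ in (4) gives

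$$-s_i^+s\ \le\ e_i^TSd\ \le\ s_i^-s. \tag{5}$$

If some width $s_i^++s_i^-$ is positive, (5) shows that $s\ge0$. Otherwise all $s_i^\pm$ vanish, so $C_k=\{x\}$ and $s=0$. In either case the assertion follows from (5). ∎

**Lemma 4.2** *The sets $C_k$ are convex and satisfy* (a)*. They are compact if $D_1$ spans $R^n$.*

*Proof:* The constraints defining $C_{k+1}$ describe a closed convex set of pairs $(x,X)$, so its projection $C_{k+1}$ is convex. If $x\in F\subseteq C_k$, then $(x,O)$ is $k$-feasible. By induction, every $C_k$ contains $F$ and hence $\text{c.hull}(F)$.

We have $C_1\subseteq C_0$ by definition. Suppose that $C_k\subseteq C_{k-1}$ and that $(x,S)$ is $k$-feasible. By (3) and Lemma 4.1,

$$s_{k-1}(x,d)\ge s_k(x,d)\ge0\qquad(\forall d\in D_0\cup D_1).$$

So $(x,S)$ is also $(k-1)$-feasible, and $x\in C_k$. This proves (a).

Finally, $s_k(x,d)\le\eta$ for $x\in C_0$, so Lemma 4.1 bounds the entries of $Sd$ by $\eta^2$ for every $d\in D_1$. If $D_1$ spans $R^n$, this bounds $S$. The set of pairs $(x,X)$ is then compact, and so is its projection. ∎

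### 4.3 Rays from a Distant Center.

**Lemma 4.3** *Let $\kappa>0$, $0<\sigma\le\eta$, $\rho\ge4\eta/\kappa$ and $\delta=\sigma/(2\rho+4\eta)$. Let $c\in\overline D$ and $z=a-\rho c$, and let $D_1$ be a $\delta$-net of $D(c,\kappa)$. Then every $y\in B(a,2\eta)$ lies within distance $\sigma/2$ of a ray $\{z+td:t\ge0\}$ with $d\in D_1$. In particular, $D_1$ spans $R^n$.*

*Proof:* Write $y-z=tu$ with $t\ge0$ and $u\in\overline D$. Then $|t-\rho|\le\|tu-\rho c\|=\|y-a\|\le2\eta$, so

$$\rho\|u-c\|\le|\rho-t|+\|tu-\rho c\|\le4\eta\le\rho\kappa .$$

Hence $u\in D(c,\kappa)$, and some $d\in D_1$ has $\|u-d\|\le\delta$. For this $d$,

$$\|y-(z+td)\|\le t\delta\le(\rho+2\eta)\delta=\sigma/2 .$$

If $D_1$ did not span $R^n$, all the rays would lie in one hyperplane. But a ball of radius $2\eta>\sigma/2$ does not lie within distance $\sigma/2$ of a hyperplane. ∎

## 5 Proof of Theorem 3.5.

**(i) The constants.** The set

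$$G\equiv\{x\in C_0:\|x-x'\|\ge\epsilon/2\ \ (\forall x'\in F)\}$$

is compact and disjoint from $F$. The open sets $\bigcup_{p\in\mathcal P_F}\{x:p(x)>\sigma\eta N(Q_p)\}$ grow as $\sigma\downarrow0$, and together they cover $G$. So we can fix $\sigma\in(0,\eta]$ such that

$$\text{every }x\in G\text{ has some }p\in\mathcal P_F\text{ with }p(x)>\sigma\eta N(Q_p). \tag{6}$$

Put

$$\rho\equiv\max\Big\{\frac{\eta^2}{\epsilon},\frac{4\eta}{\kappa}\Big\},\qquad \delta\equiv\frac{\sigma}{2\rho+4\eta},\qquad k^*\equiv\Big\lceil\frac{2\eta(2\rho+\eta)}{\sigma^2}\Big\rceil . \tag{7}$$

Now let $c\in\overline D$, and let $D_1$ be a $\delta$-net of $D(c,\kappa)$. By Lemmas 4.2 and 4.3, the sets $C_k$ are compact and convex and satisfy (a).

Suppose, for a contradiction, that $\alpha(C_{k^*},c)>\alpha(F,c)+\epsilon$. By (a), the same inequality holds for every $C_k$ with $k\le k^*$, and these sets are nonempty. Let

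$$z\equiv a-\rho c,\qquad r_k\equiv\max\{\|x-z\|:x\in C_k\}\quad(0\le k\le k^*).$$

Since $\|x-z\|^2=\rho^2+2\rho c^T(x-a)+\|x-a\|^2$, we have

$$\Big|\,\|x'-z\|^2-\|x-z\|^2-2\rho c^T(x'-x)\Big|\le\eta^2\qquad(\forall x,x'\in C_0). \tag{8}$$

**(ii) A farthest point lies in $G$.** Fix $k<k^*$, and choose $x\in C_{k+1}$ with $\|x-z\|=r_{k+1}$. Apply (8) with $x'$ a maximizer of the objective over $C_{k+1}$. As $\|x'-z\|\le\|x-z\|$, we get

$$c^Tx\ge\alpha(C_{k+1},c)-\frac{\eta^2}{2\rho}>\alpha(F,c)+\frac\epsilon2 .$$

Because $\|c\|=1$, this implies $x\in G$.

**(iii) A move along a column.** Choose $S$ such that $(x,S)$ is $k$-feasible, and choose $p$ as in (6). By (2) and the Cauchy–Schwarz inequality,

$$\sigma\eta N(Q_p)<p(x)\le-\sum_{i=1}^n(Q_pe_i)^T(Se_i)\le N(Q_p)\max_i\|Se_i\| .$$

So $\|Se_i\|>\sigma\eta$ for some $i$. Let $v=\pm\sigma Se_i/\|Se_i\|$, with the sign chosen so that $v^T(x-z)\ge0$, and let $y=x+v$. Then $y\in B(a,2\eta)$ and

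$$\|y-z\|^2\ge r_{k+1}^2+\sigma^2. \tag{9}$$

For every $d\in D_1$, Lemma 4.1 gives $d^Tv\le|e_i^TSd|/\eta\le s_k(x,d)$. This says that $d^Ty\le\alpha(C_k,d)$, and therefore

$$d^T(y-z)\le r_k\qquad(\forall d\in D_1). \tag{10}$$

**(iv) The radius drops.** By Lemma 4.3, $y$ is within $\sigma/2$ of a ray from $z$ with some direction $d\in D_1$. The point of that ray nearest to $y$ is $z+td$ with $t=\max\{0,d^T(y-z)\}$, and $t\le r_k$ by (10). Pythagoras' theorem gives

$$\|y-z\|^2=t^2+\|y-z-td\|^2\le r_k^2+\sigma^2/4 .$$

Comparing with (9), we obtain $r_k^2-r_{k+1}^2\ge3\sigma^2/4$. Summing over $k<k^*$ and using (8),

$$\tfrac34k^*\sigma^2\le r_0^2-r_{k^*}^2\le2\rho\eta+\eta^2 .$$

This contradicts the choice of $k^*$ in (7). ∎

## 6 Proof of Theorem 3.3.

The compact set $\text{c.hull}(F)$ lies in the open set $U$. Hence there is an $\epsilon>0$ such that the compact convex set $W\equiv\text{c.hull}(F)+B(0,\epsilon)$ lies in $U$. Take $\delta$ and $k^*$ from Theorem 3.5 for this $\epsilon$ and $\kappa=2$.

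Let $D_1$ be a $\delta$-net of $\overline D$. We have $D(c,2)=\overline D$ for every $c\in\overline D$, and once $D_0$ and $D_1$ are fixed the sets $C_k$ do not depend on $c$. So these sets are compact and convex, satisfy (a), and

$$\alpha(C_{k^*},c)\le\alpha(F,c)+\epsilon=\alpha(W,c)\qquad(\forall c\in\overline D).$$

If $F=\emptyset$, this means $C_{k^*}=\emptyset$. Otherwise the separation theorem gives $C_{k^*}\subseteq W\subseteq U$. ∎

## 7 Concluding Discussions.

(A) The quadratic constraints enter the constants (7) only through $\sigma$. Suppose that $F\neq\emptyset$ and that a linear error bound holds: for some $\mu>0$, every $x\in C_0\setminus F$ has a $p\in\mathcal P_F$ with $p(x)>\mu N(Q_p)\,\text{dist}(x,F)$. Then $\sigma=\min\{\eta,\mu\epsilon/(2\eta)\}$ satisfies (6). For fixed data and $\kappa$, a mesh of order $\epsilon^2$ and $O(\epsilon^{-3})$ iterations therefore suffice as $\epsilon\to0$. These orders are not claimed to be optimal.

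(B) Remark 3.9 of [4] allows $D_I$ to be replaced by $\{\pm v_1,\dots,\pm v_n\}$ for any basis of unit vectors. The proof above covers this case. Replace $e_i$ by $v_i$, and let $N(Q)=\sum_i\|Qv_i^*\|$, where $v_1^*,\dots,v_n^*$ is the dual basis. Step (iii) then uses the identity $Q\bullet S=\sum_i(Qv_i^*)^T(Sv_i)$, and the constants depend on the basis.
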